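# Total dual integrality, square-free initial ideals and secondary cells: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short elementary proof of a theorem of Thomas and Weismantel. The theorem concerns an integer matrix $A$ of full row rank with no nonzero nonnegative kernel vector, and a generic cost vector $c$. It compares total dual integrality of $yA\le c$, integrality of linear optima, square-freeness of the toric initial ideal, equality of the secondary and Gröbner cells, and unimodularity of the secondary cell. Total dual integrality is taken over the lattice generated by the columns of $A$, as the theorem requires. The implications follow by scaling and by shifting a right hand side. The non-implications follow from three matrices that can be checked by hand.

## 1 Introduction

The question of when a linear program solves its integer counterpart is studied both in polyhedral combinatorics and in the theory of toric ideals. Let $A\in\mathbb Z^{m\times n}$ have rank $m$ and satisfy $\{x\ge 0: Ax=0\}=\{0\}$. For a cost vector $c$ we consider the programs

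$$LP_{A,c}(b):\quad \min cx:\ Ax=b,\ x\in\mathbb R^n_+,$$

$$IP_{A,c}(b):\quad \min cx:\ Ax=b,\ x\in\mathbb N^n,$$

as $b$ varies. Thomas and Weismantel [TW95, Theorem 3.9] determine all implications among five properties of these two families. Our aim is to prove every part of their theorem, including the negative ones, using only basic linear programming and Dickson's lemma.

The extended abstract [TW95] states the theorem without a proof and without examples for its negative parts. We have not been able to consult the proceedings version [TW96], so we claim no priority over examples that it may contain.

Two routes to the equivalences in the theorem are known to us. The first passes through the regular triangulation defined by $c$. This triangulation is unimodular exactly when $yA\le c$ is totally dual integral [HT03, Theorem 3.3], and exactly when the initial ideal is square-free [KSZ92], [St96, Corollary 8.9]. The latter result rests on a formula equating multiplicities of the initial ideal with volumes of simplices.

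The second route, due to O'Shea and Sebő [OS12, Theorem 2.5], is elementary and is the closest to ours. It also covers non-generic costs. It passes through the cells of the regular subdivision and the construction of a test set. It assumes that the columns of $A$ form a Hilbert basis, which is not among the hypotheses here.

The proof below needs no triangulation, multiplicity formula, test set construction or Hilbert basis hypothesis. Its two devices are both known. One is clearing denominators, which [OS12] uses to derive total dual integrality from a square-free test set. The other is the shift in Veinott and Dantzig's proof of the Hoffman–Kruskal theorem [VD68]. We apply that shift to a column of $A$ instead of a unit vector, so that the integer program stays feasible. The simplification lies in seeing that these two steps suffice.

Section 2 collects definitions and basic facts. Section 3 states the theorem and proves the implications. Section 4 gives the three counterexamples.

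## 2 Basic properties of optimal solutions

Write $pos(A)=A\mathbb R^n_+$, $pos_{\mathbb Z}(A)=A\mathbb N^n$, $\mathbb ZA=A\mathbb Z^n$ and $ker_{\mathbb Z}(A)=ker(A)\cap\mathbb Z^n$. The *fiber* $P_b=\{x\ge0:Ax=b\}$ is a polytope, and $P_b^I$ is the convex hull of its integer points. The unit vectors are $e_j$ and the all-ones vector is $\mathbf 1$. The positive and negative parts of a vector $g$ are $g^+$ and $g^-$. The letter $k$ always denotes a positive integer.

We assume that $c$ is *generic*: for every $b\in pos_{\mathbb Z}(A)$, the program $IP_{A,c}(b)$ has exactly one optimal solution, which we call $u(b)$. The three lemmas of this section are standard. We include proofs to keep the paper self-contained.

**Lemma 2.1** *For $b\in pos(A)\cap\mathbb Z^m$, the program $LP_{A,c}(b)$ has a unique optimal solution $x(b)$. It is rational, and $x(kb)=kx(b)$. If $kx(b)$ is integral, then $u(kb)=kx(b)$.*

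*Proof.* Let $x$ be an optimal vertex of $P_b$. It is rational, and $kx$ is optimal in $P_{kb}=kP_b$. Hence $kx=u(kb)$ whenever $kx$ is integral. Taking for $k$ a common denominator of two optimal vertices shows that they are equal. $\square$

The *toric ideal* $I_A$ is generated by the binomials $X^v-X^{v'}$ with $v,v'\in\mathbb N^n$ and $Av=Av'$, in a polynomial ring over a field. For $f\in I_A$, let $in_c(f)$ be the sum of the terms of $f$ whose exponents have the largest cost. These forms generate the *initial ideal* $in_c(I_A)$. Its connection with integer programming goes back to [CT91].

**Lemma 2.2** *The ideal $in_c(I_A)$ is a monomial ideal. It is square-free if and only if $u(kb)=ku(b)$ for all $b\in pos_{\mathbb Z}(A)$ and all $k$.*

*Proof.* Let $M$ be the span of the monomials $X^v$ with $v\ne u(Av)$. A non-optimal point stays non-optimal when a vector of $\mathbb N^n$ is added, so $M$ is an ideal. Each such $X^v$ is the initial form of $X^v-X^{u(Av)}$, so $M\subseteq in_c(I_A)$.

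In any $f\in I_A$, the coefficients belonging to a single fiber sum to zero. Thus if $X^{u(b)}$ occurs in $f$, a more expensive monomial occurs too. This gives $in_c(f)\in M$, and so $in_c(I_A)=M$.

A monomial ideal $M$ is square-free exactly when $X^v\notin M$ implies $X^{kv}\notin M$ for all $k$. Here this says that multiples of integer optima are integer optima. $\square$

**Definition 2.3** *The* secondary cell *and the* Gröbner cell *of $c$ are the cones*

$$S_c=\{w\in\mathbb R^n:\ x(b)\text{ minimizes }w\text{ over }P_b\text{ for all }b\in pos_{\mathbb Z}(A)\},$$

$$K_c=\{w\in\mathbb R^n:\ u(b)\text{ minimizes }w\text{ over }P^I_b\text{ for all }b\in pos_{\mathbb Z}(A)\}.$$

These are the closed cells containing $c$ in the secondary and Gröbner fans, as described in [TW95] and [ST97]. Allowing real right hand sides would not change $S_c$. Indeed, by complementary slackness, whether a point minimizes a cost over its fiber depends only on its support, and every support is that of a 0/1 vector.

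The lineality space of $S_c$ is the row space $R$ of $A$. Vectors in $R$ are constant on every fiber. Conversely, if $\pm w\in S_c$, then $w$ is constant on the fiber through $\mathbf 1$, and so vanishes on $ker(A)$.

We give $\mathbb R^n/R$ its natural lattice, the image of $\mathbb Z^n$. The cone $S_c/R$ is *unimodular* if it is generated by a basis of this lattice. Since $ker_{\mathbb Z}(A)$ is a direct summand of $\mathbb Z^n$, any basis $g_1,\dots,g_{n-m}$ of $ker_{\mathbb Z}(A)$ identifies the quotient lattice with $\mathbb Z^{n-m}$ through

$$w\longmapsto (wg_1,\dots,wg_{n-m}).\tag{1}$$

The last lemma is needed only to choose a cost vector in Section 4.2. Its proof uses the set introduced by Graver [Gr75].

**Lemma 2.4** *Every nonempty open subset of $\mathbb R^n$ contains a generic rational cost vector.*

*Proof.* Among the nonzero $g\in ker_{\mathbb Z}(A)$, consider those for which $(g^+,g^-)$ is componentwise minimal. By Dickson's lemma there are finitely many. Suppose $v\neq v'$ are both optimal for $IP_{A,w}(b)$. Choose such a $g$ with $g^+\le(v-v')^+$ and $g^-\le (v-v')^-$. Both $v-g$ and $v'+g$ are feasible, so $wg=0$. Hence the non-generic vectors lie in finitely many hyperplanes. $\square$

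## 3 From the linear optimum to the integer optimum

**Definition 3.1** *The system $yA\le c$ is* totally dual integral (TDI) *if $LP_{A,c}(b)$ has an integral optimal solution for every $b\in pos(A)\cap\mathbb ZA$.*

This is the usual definition when $\mathbb ZA=\mathbb Z^m$, the normalization made in [HT03] and [OS12]. Remarks 3.3 treat the case $\mathbb ZA\ne\mathbb Z^m$.

**Theorem 3.2** [TW95, Theorem 3.9] *Let $A\in\mathbb Z^{m\times n}$ have rank $m$ and no nonzero nonnegative kernel vector, and let $c$ be generic. Label five conditions as follows.*

*(i) $S_c=K_c$.*

*(ii) $yA\le c$ is TDI in the sense of Definition 3.1.*

*(iii) $x(b)$ is integral for every $b\in pos_{\mathbb Z}(A)$.*

*(iv) $in_c(I_A)$ is square-free.*

*(v) $S_c/R$ is unimodular.*

*Then*

*a) $(ii)\Leftrightarrow(iii)\Leftrightarrow(iv)$;*

*b) $(ii)\Rightarrow(i)$ and $(i)\not\Rightarrow(ii)$;*

*c) $(i)\not\Rightarrow(v)$ and $(v)\not\Rightarrow(i)$;*

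*d) $(ii)\not\Rightarrow(v)$ and $(v)\not\Rightarrow(ii)$.*

*Each non-implication has a witness with $c$ rational and $\mathbb ZA=\mathbb Z^m$.*

*Proof.* By Lemma 2.1, condition (iii) says that $u(b)=x(b)$ for all $b\in pos_{\mathbb Z}(A)$.

$(iii)\Leftrightarrow(iv)$. We use the criterion of Lemma 2.2. If (iii) holds, then $u(kb)=x(kb)=kx(b)=ku(b)$. If (iv) holds, choose $k$ with $kx(b)$ integral. Then $kx(b)=u(kb)=ku(b)$, so $x(b)=u(b)$.

$(ii)\Rightarrow(iii)$. This holds because $pos_{\mathbb Z}(A)\subseteq pos(A)\cap\mathbb ZA$.

$(iii)\Rightarrow(ii)$. Let $b=Az\in pos(A)$ with $z\in\mathbb Z^n$. The simplex method [Schr86, Chapter 11] provides an optimal basis. This is an invertible $m\times m$ submatrix $B$ of $A$, with corresponding costs $c_B$, such that

$$B^{-1}b\ge0\qquad\text{and}\qquad c_BB^{-1}A\le c.$$

The second condition does not involve $b$. So for every $b'$ with $B^{-1}b'\ge0$, the vector $B^{-1}b'$, padded with zeros, is optimal for $LP_{A,c}(b')$.

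Let $a$ be a column of $A$, and put $b'=a+kB\mathbf 1\in pos_{\mathbb Z}(A)$. For large $k$, the vector $B^{-1}b'=B^{-1}a+k\mathbf 1$ is nonnegative, and therefore integral by (iii). Hence $B^{-1}A$ is an integer matrix. The optimum for $b$, given by $B^{-1}b=(B^{-1}A)z$, is then integral.

$(iii)\Rightarrow(i)$. Since $u(b)=x(b)$ and $P_b^I\subseteq P_b$, we have $S_c\subseteq K_c$. Conversely, let $w\in K_c$ and $b\in pos_{\mathbb Z}(A)$. Given a vertex $v$ of $P_b$, choose $k$ with $kv$ integral. Then $kv\in P^I_{kb}$, so $w(kv)\ge w\,u(kb)=k\,w\,x(b)$. Thus $w\in S_c$.

This proves all the implications. Sections 4.1, 4.2 and 4.3 show, in this order,

$$(i)\not\Rightarrow(ii),\qquad (v)\not\Rightarrow(i),\qquad (ii)\not\Rightarrow(v).$$

Because (ii) implies (i), the second example also gives $(v)\not\Rightarrow(ii)$, and the third also gives $(i)\not\Rightarrow(v)$. $\square$

**Remarks 3.3**

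1. In [TW95], TDI is defined with $b\in\mathbb Z^m$ and then restated with $b\in pos_{\mathbb Z}(A)$. The restated form is condition (iii). The form with $\mathbb Z^m$ is equivalent to (ii) together with $\mathbb ZA=\mathbb Z^m$. To see that it forces this equality, take $b\in\mathbb Z^m$. For large $k$ the vector $b+kA\mathbf 1$ lies in $pos(A)$, and an integral solution for it shows that $b\in\mathbb ZA$.

   With the $\mathbb Z^m$ form, therefore, deducing TDI from (iii) or (iv) requires $\mathbb ZA=\mathbb Z^m$. The deduction fails, for instance, for $A=(2\ \ 2)$ and $c=(1,0)$. Every other assertion of the theorem holds for that form as it stands.

2. The maximal simplices of the regular triangulation defined by $c$ are the bases $B$ with $c_BB^{-1}A\le c$. Our argument shows that (iii) forces $\mathbb ZB=\mathbb ZA$ for each of them, and that these equalities imply (ii). So the equivalence between square-free initial ideals and triangulations that are unimodular with respect to $\mathbb ZA$ [TW95, Proposition 3.8] comes out as a by-product.

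## 4 Counterexamples

Each matrix below has full row rank, has no nonzero nonnegative kernel vector, and satisfies $\mathbb ZA=\mathbb Z^m$.

### 4.1 Example: equal cells with a fractional optimum

Let $A=(1\ \ 2)$ and $c=(1,0)$. Every fiber lies on a line with direction $g=(2,-1)$, and $cg>0$. So $c$ is generic, and every $w$ with $wg\ge0$ lies in both cells. For $b=2$, the optimum $(0,1)$ and the feasible point $(2,0)$ show that no other $w$ lies in either cell. Thus (i) holds. Since $x(1)=(0,\tfrac12)$, condition (ii) fails.

### 4.2 Example: a unimodular secondary cell that splits

Let

$$A=\begin{pmatrix}1&3&2&2&0\\0&2&2&3&1\end{pmatrix}.$$

Its columns $a_1,\dots,a_5$ are ordered by slope. The relations among three consecutive columns are

$$g_1=(1,-1,1,0,0),\qquad g_2=(0,2,-5,2,0),\qquad g_3=(0,0,1,-1,1).$$

Since $a_1$ and $a_5$ are the unit vectors, projection onto the middle three coordinates maps $ker_{\mathbb Z}(A)$ bijectively onto $\mathbb Z^3$. The images of $g_1,g_2,g_3$ have determinant $-1$, so the $g_i$ form a basis of $ker_{\mathbb Z}(A)$. Put

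$$C=\{w:\ wg_1\ge0,\ wg_2\ge0,\ wg_3\ge0\}.$$

By (1), the cone $C/R$ is unimodular. Using Lemma 2.4, choose a generic rational $c\in C$.

**Lemma 4.1** *For this pair, $S_c=C$ and $K_c\ne C$. Thus (v) holds and (i) fails.*

*Proof.* For $w\in C$, let $f$ be the function on $\mathbb R^2_+$ that is linear on each cone $pos(a_j,a_{j+1})$ and satisfies $f(a_j)=w_j$. The inequality $wg_i\ge0$ says that $f$ is convex across the ray through $a_{i+1}$. So $f$ is convex and positively homogeneous, and for all $x\ge0$,

$$wx=\sum_j x_jf(a_j)\ \ge\ f(Ax).$$

Equality holds if the support of $x$ lies in some pair $\{j,j+1\}$. Every nonempty fiber contains such a point, which therefore minimizes all $w\in C$ at once. Taking $w=c$ identifies it as $x(b)$. Hence $C\subseteq S_c$.

In particular, the points $g_1^-=e_2$, $g_2^-=5e_3$ and $g_3^-=e_4$ are the linear optima of their fibers. As $g_i^+$ lies in the same fiber as $g_i^-$, every $w\in S_c$ satisfies $wg_i\ge0$. Hence $S_c=C$.

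Suppose that $K_c=C$. The cost vectors $e_1$ and $e_5$ lie in $C$, so $u(b)$ minimizes both $x_1$ and $x_5$ over $P_b^I$. Take

$$b=(3,3)=a_2+a_5=a_1+a_4.$$

Both minima are $0$, so $b$ is a nonnegative integer combination of $a_2,a_3,a_4$. But none of these columns equals $b$, and any sum of two or more of them has both entries at least $4$. This is a contradiction. $\square$

### 4.3 Example: a TDI system whose secondary cell is not unimodular

Take the center and the vertices of a lattice hexagon, with columns $a_0,a_1,\dots,a_6$:

$$A=\begin{pmatrix}1&1&1&1&1&1&1\\0&1&1&0&-1&-1&0\\0&0&1&1&0&-1&-1\end{pmatrix},\qquad c=(0,1,1,1,1,1,1).$$

The cone $S_c/R$ is familiar in toric geometry as the nef cone of the del Pezzo surface of degree six. That cone is known to have five rays in dimension four; see, for example, [ABKW18, Example III.2]. We do not use this fact, since a symmetry argument avoids computing the cone.

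**Lemma 4.2** *For this pair, $c$ is generic, (ii) holds and (v) fails.*

*Proof.* The unimodular map $U(t,p,q)=(t,p-q,p)$ fixes $a_0$ and sends $a_1\mapsto a_2\mapsto\dots\mapsto a_6\mapsto a_1$. Let $\rho$ be the linear map that permutes $e_0,\dots,e_6$ in the same way. Then $\rho P_b=P_{Ub}$ and $\rho c=c$.

Let $b=(t,p,q)\in pos(A)\cap\mathbb Z^3$. The map $U$ cyclically permutes the six sectors of the $(p,q)$-plane spanned by consecutive vertices of the hexagon, so we may assume $p\ge q\ge0$. Every $x\in P_b$ satisfies

$$t\ \ge\ cx\ =\ p+x_3+2x_4+2x_5+x_6\ \ge\ p.$$

Hence $(t-p,\,p-q,\,q,\,0,0,0,0)$ is feasible, and it is the only feasible point of cost $p$. The linear optimum is therefore unique and integral. So $c$ is generic and (ii) holds.

The symmetry $\rho$ preserves $S_c$, $R$ and $\mathbb Z^7$. If (v) held, $\rho$ would permute the four primitive generators of $S_c/R$, which form a basis of $\mathbb R^7/R$. A permutation of four objects has order dividing $3$ or $4$. So $\rho^3$ or $\rho^4$ would act trivially on $\mathbb R^7/R$, and $e_1-e_4$ or $e_1-e_5$ would lie in $R$. But both have inner product $1$ with the vector $e_1+e_3-e_0-e_2\in ker(A)$. $\square$

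This completes the proof of Theorem 3.2.

## References

Statement numbers for [ABKW18], [HT03] and [OS12] refer to the arXiv versions.

[ABKW18] K. Altmann, J. Buczyński, L. Kastner and A.-L. Winz, Immaculate line bundles on toric varieties, arXiv:1808.09312, 2018.

[CT91] P. Conti and C. Traverso, Buchberger algorithm and integer programming, Proceedings AAECC-9, Springer LNCS 539, 1991, 130–139.

[Gr75] J. E. Graver, On the foundations of linear and integer linear programming I, Mathematical Programming 9, 1975, 207–226.

[HT03] S. Hoşten and R. R. Thomas, Gomory integer programs, Mathematical Programming 96, 2003, 271–292; arXiv:math/0106031.

[KSZ92] M. M. Kapranov, B. Sturmfels and A. V. Zelevinsky, Chow polytopes and general resultants, Duke Mathematical Journal 67, 1992, 189–218.

[OS12] E. O'Shea and A. Sebő, Alternatives for testing total dual integrality, Mathematical Programming 132, 2012, 57–78; arXiv:0803.2065.

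[Schr86] A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.

[St96] B. Sturmfels, Gröbner Bases and Convex Polytopes, University Lecture Series 8, American Mathematical Society, 1996.

[ST97] B. Sturmfels and R. R. Thomas, Variation of cost functions in integer programming, Mathematical Programming 77, 1997, 357–387.

[TW95] R. Thomas and R. Weismantel, Test sets and inequalities for integer programs: extended abstract, Preprint SC-95-36, Konrad-Zuse-Zentrum Berlin, 1995.

[TW96] R. R. Thomas and R. Weismantel, Test sets and inequalities for integer programs, Integer Programming and Combinatorial Optimization, Springer LNCS 1084, 1996, 16–30.

[VD68] A. F. Veinott, Jr. and G. B. Dantzig, Integral extreme points, SIAM Review 10, 1968, 371–372.
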